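# Exact asymptotics of Lasso under ultra-sparse conditions for sub-Gaussian sensing matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Lasso when the support size $d$ is fixed and the number of observations grows with the number of regressors as $M\sim\alpha\log N$. For Gaussian sensing matrices, Okajima, Meng, Takahashi and Kabashima derived a necessary condition for support recovery from the non-rigorous replica method. We give a rigorous analysis for i.i.d. symmetric sub-Gaussian matrices. We determine the threshold $\alpha_C$, which is both necessary and sufficient, and the recovery probability in its critical window. The threshold is the reciprocal of a large-deviation rate and depends on the whole distribution of the entries. Below the threshold, assuming that either the entries or the noise have a suitable density, we identify the limit of the estimator. We also prove that the number of false positives is $(\kappa+o(1))M$ for an explicit $\kappa\in(0,1)$. For Gaussian matrices, these limits are determined by one scalar equation.

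## 1 Introduction

In many regression problems a handful of relevant variables must be found among a vast number of candidates, using very few observations. The standard model is
$$y=Ax^0+\xi, \tag{1}$$
with a sensing matrix $A\in\mathbb R^{M\times N}$, noise $\xi\in\mathbb R^M$, and a signal $x^0$ having $d$ nonzero entries. Lasso (Tibshirani, 1996) estimates the signal by
$$\hat x\in\arg\min_x F(x),\qquad F(x):=\frac1{2M}\|y-Ax\|^2+\lambda\|x\|_1. \tag{2}$$

Okajima et al. (2023) considered the *ultra-sparse* case, where $d$ and $\lambda$ are fixed. For Gaussian $A$ and $M=\alpha\log N$, they claim that the mean number of false positives can decay polynomially in $N$ only if $\alpha$ reaches a constant determined by an oracle estimator. The claim rests on a replica calculation. It gives neither sufficiency nor the asymptotic number of false positives below the threshold, and other matrix ensembles are left as future work.

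Other ensembles cannot be treated by universality. When $N$ is exponential in $M$, the columns selected by mistake are exponentially atypical, so their behavior is not determined by two moments.

### 1.1 Contributions

We replace the replica calculation by a large-deviation description of the inactive columns. This leads to the following results.

- We reduce Lasso to a deterministic convex problem in which the inactive columns are represented by a level set of the Cramér transform of the entries (Section 2.1, Proposition 1).
- Below the threshold, we obtain the limits of the estimator, its residual and the number of false positives divided by $M$ (Section 2.2, Theorem 1).
- We prove the sharp threshold for partial and perfect support recovery, and find the limiting probability in a window of width $\sqrt{\log N}$ around it (Section 2.3, Theorems 2 and 3).
- For Gaussian matrices, this proves the necessary conditions of Okajima et al. together with their converses, with an explicit constant. For Rademacher and uniform entries, strictly fewer samples suffice than those conditions require (Section 3).

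### 1.2 Related Work

**Support recovery.** The closest work is Okajima et al. (2023), whose Claims 3–5 we strengthen. Wainwright (2009) proved sharp thresholds for Gaussian designs through the primal-dual witness construction, which we use in Theorems 2 and 3. Dossal et al. (2012) gave sufficient conditions with explicit constants for Gaussian matrices and bounded noise. Gamarnik and Zadik (2017) proved lower bounds on the error of Lasso when there are too few Gaussian measurements.

**Precise error analysis.** For $M$ proportional to $N$, the error and the model size are known exactly (Bayati and Montanari, 2012; Celentano et al., 2023), and universality theorems are available (Han and Shen, 2023; Mesforush and Parhi, 2026). Outside that regime, Lecué and Shang (2026) determine the error up to constant factors for Gaussian design and noise. They observe that the inactive variables turn the loss into a Huber-type function of the residual norm, a mechanism also visible in our Gaussian example. Their isotropic upper bound requires an error that is small compared with the noise variance, and it omits a range of $\lambda$ around the transition.

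**Random polytopes and face dimensions.** The use of the Cramér transform to describe the convex hull of exponentially many random points goes back to Dyer et al. (1992); see also Gatzouras and Giannopoulos (2009) and Pafis (2023). Lemma 1 is a version of this idea, proved by combining a change of measure with Maurey's averaging argument (Pisier, 1981). Under Gaussian noise, the model size can be studied through Stein's formula (Tibshirani and Taylor, 2012; Bellec and Zhang, 2021). We instead use the normal dilation underlying Steiner's formula, which McCoy and Tropp (2014) and Lotz et al. (2020) used to prove concentration of intrinsic volumes.

### 1.3 Preliminaries

The support of $x^0$ is $S=\{1,\dots,d\}$, and $a_j$ is the $j$-th column of $A$. On $\mathbb R^M$ we write $\langle u,v\rangle=u^{\mathsf T}v/M$ and $\|u\|_M^2=\langle u,u\rangle$. Scalar functions act on vectors coordinatewise, and $\mathrm{soft}_\tau(x)=\mathrm{sgn}(x)(|x|-\tau)_+$.

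If (2) has several minimizers, $\hat x$ is any one whose active columns are linearly independent, for instance a sparsest one. Its residual is $\hat r=y-A\hat x$, and its number of false positives is $\mathrm{FP}=\|\hat x_{S^c}\|_0\le M$. The *oracle* estimator minimizes $F$ over vectors supported on $S$, and its residual is $r^{\rm or}$.

We abbreviate "with probability approaching one" by w.p.a.1. The quadratic Wasserstein distance is $\mathcal W_2$. Constants $c,C>0$ do not depend on $N$.

## 2 Large-deviation analysis

Let $X$ be distributed as an entry of $A$, and define
$$\psi(t)=\log\mathbb Ee^{tX},\qquad \psi^*(z)=\sup_t\{tz-\psi(t)\},\qquad B=\operatorname{ess\,sup}X\le\infty .$$
A typical row of the problem is described by $\omega=(\Xi,\mathbf X)$. Here $\mathbf X=(X_1,\dots,X_d)$ consists of independent copies of $X$, and $\Xi$ is an independent noise variable. Put
$$Y=\Xi+x_S^0\cdot\mathbf X,\qquad R^0=Y-\mathrm{soft}_\lambda(x^0_S)\cdot\mathbf X .$$

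**Assumption 1.**

- **A** (Scaling). The parameters $d\ge1$, $x_S^0$ and $\lambda>0$ are fixed, and $M/\log N\to\alpha\in(0,\infty)$. We write $\rho=1/\alpha$.
- **B** (Matrix). The entries of $A$ are i.i.d., symmetric and of unit variance, and $\psi(t)\le Lt^2/2$ for some $L$.
- **C** (Noise). The vector $\xi$ is independent of $A$. The empirical law of its coordinates converges in $\mathcal W_2$, in probability, to the law of $\Xi$. We write $\Gamma=\mathbb E\Xi^2<\infty$.
- **D** (No tie). If $X$ has an atom at $B$, then $B\,\mathbb E|R^0|\ne\lambda$.

Deterministic, dependent and zero noise are all allowed. The critical sample complexity is defined by
$$\frac1{\alpha_C}:=\sup_{t>0}\big\{t\lambda-\mathbb E\psi(tR^0)\big\}\in(0,\infty]. \tag{3}$$
To describe Lasso below $\alpha_C$, we also need one source of continuous randomness.

**Assumption 2.** At least one of the following holds.

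- **A.** $X$ has a bounded density.
- **B.** The coordinates of $\xi$ are i.i.d. with a bounded, everywhere positive density.

### 2.1 Outline of the derivation

A column resembles a sample from the tilted product law with mean $z$ with probability about $\exp(-\sum_\mu\psi^*(z_\mu))$. Among $N\approx e^{\rho M}$ columns there are many of this kind when $M^{-1}\sum_\mu\psi^*(z_\mu)<\rho$, and their average is close to $z$. This suggests replacing the convex hull of the inactive columns by
$$\mathcal K=\{Z\in L^2(\omega):\ \mathbb E\psi^*(Z)\le\rho\}.$$
Lasso is then replaced by the problem of minimizing
$$\mathcal F(x,b,V)=\tfrac12\mathbb E(Y-x\cdot\mathbf X-V)^2+\lambda\|x\|_1+\lambda b,\qquad x\in\mathbb R^d,\ b\ge0,\ V\in b\mathcal K. \tag{4}$$
The variable $b$ represents the $\ell_1$ norm of the inactive coefficients. We denote the minimum by $\mathcal F^*$.

For $U\in L^2(\omega)$, let
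$$q_U(\theta)=\theta\{\rho+\mathbb E\psi(U/\theta)\},\qquad q_U(0)=\lim_{\theta\downarrow0}q_U(\theta)=B\,\mathbb E|U|,\qquad h(U)=\inf_{\theta>0}q_U(\theta).$$
For $b,\theta>0$, let $\eta_{b,\theta}$ be the inverse of the map $r\mapsto r+b\psi'(r/\theta)$. Set $\eta_{b,0}=\mathrm{soft}_{bB}$. These functions are nondecreasing and 1-Lipschitz.

**Proposition 1.** *Let Assumption 1 hold and $\alpha<\alpha_C$. Problem (4) has a minimizer $(x^*,b,V)$, and every minimizer has $b>0$. Put $W=Y-x^*\cdot\mathbf X$ and $R=W-V$. Then*
$$\mathbb E[X_iR]\in\lambda\,\partial|x_i^*|\quad(i\in S),\qquad h(R)=\lambda,\qquad \mathbb E[VR]=\lambda b. \tag{5}$$
*The function $q_R$ has a unique minimizer $\theta\in[0,\infty)$, and $R=\eta(W)$ with $\eta=\eta_{b,\theta}$. If $X$ has no atom at $B$, then $\theta>0$. Under Assumption 2, the minimizer of (4) is unique.*

The proof is in the Supplementary Materials. When $\theta>0$, it shows that $(x^*,b,\theta)$ solves $d+2$ scalar conditions, namely the first relation in (5) and
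$$\mathbb E[R\,\psi'(R/\theta)]=\lambda,\qquad \mathbb E\,\psi^*(\psi'(R/\theta))=1/\alpha.$$

### 2.2 Performance of Lasso below the threshold

**Theorem 1** (Exact asymptotics). *Let Assumptions 1 and 2 hold, and let $\alpha<\alpha_C$. With the notation of Proposition 1, the following limits hold in probability.*

*(a) We have $\hat x_S\to x^*$, $\|\hat x_{S^c}\|_1\to b$ and $\|\hat r-\eta(y-A_Sx^*)\|_M\to0$. W.p.a.1, an index $i\in S$ is selected if $x_i^*\neq0$, and is not selected if $|\mathbb EX_iR|<\lambda$.*

*(b) If $\theta>0$, then $\|\hat x_{S^c}\|\to0$, and hence $\|\hat x-x^0\|^2\to\|x^*-x_S^0\|^2$.*

*(c) The number of false positives satisfies*
$$\frac{\mathrm{FP}}M\to\kappa:=1-\mathbb E\,\eta'(W)=\begin{cases}\mathbb E\,\dfrac{b\,\psi''(R/\theta)}{\theta+b\,\psi''(R/\theta)},&\theta>0,\\[2mm] \Pr[\,|W|<bB\,],&\theta=0,\end{cases} \tag{6}$$
*and $0<\kappa<1$.*

Since $\mathrm{FP}\le M$, it also follows that $\mathbb E\,\mathrm{FP}\sim\kappa\alpha\log N$.

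### 2.3 Necessary and sufficient condition for support recovery

The results of this subsection do not use Assumption 2.

**Theorem 2** (Sample complexity for partial support recovery). *Let Assumption 1 hold.*

*(a) If $\alpha>\alpha_C$, then $\Pr[\mathrm{FP}=0]\to1$. If in addition the noise is i.i.d. sub-Gaussian, then $\mathbb E\,\mathrm{FP}=O(N^{-c})$ for some $c>0$.*

*(b) If $\alpha<\alpha_C$, then $\Pr[\mathrm{FP}=0]\to0$.*

**Corollary 1** (Sample complexity for perfect support recovery). *Let Assumption 1 hold. If $\min_{i\in S}|x_i^0|>\lambda$, then $\Pr[\operatorname{supp}\hat x=S]$ tends to $1$ for $\alpha>\alpha_C$ and to $0$ for $\alpha<\alpha_C$. If $\min_{i\in S}|x_i^0|<\lambda$, it tends to $0$ for every $\alpha$.*

For the boundary case, suppose that $\lambda<B\,\mathbb E|R^0|$, which is automatic for unbounded entries. The supremum in (3) is then attained at the unique $t_0>0$ with $\mathbb E[R^0\psi'(t_0R^0)]=\lambda$. Let $S_+=\{i:|x_i^0|>\lambda\}$ and
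$$\Upsilon=\psi(t_0R^0)-t_0R^0\sum_{i\in S_+}X_i\,\mathbb E[X_i\psi'(t_0R^0)],\qquad \varsigma^2=\operatorname{Var}\Upsilon .$$

**Theorem 3** (Critical window). *Let Assumption 1 hold with $\lambda<B\,\mathbb E|R^0|$. Suppose that the noise is i.i.d. with $\mathbb E\Xi^4<\infty$, that $|x_i^0|\ne\lambda$ for all $i$, and that $\varsigma>0$. If $(M/\alpha_C-\log N)/\sqrt M\to\nu\in\mathbb R$, then*
$$\Pr[\mathrm{FP}=0]\to\Phi(\nu/\varsigma),$$
*where $\Phi$ is the standard normal distribution function.*

## 3 Examples

### 3.1 Gaussian matrices

Here $\psi(t)=t^2/2$. A rotation turns $\xi$ into the constant vector $\|\xi\|_M\mathbf 1$ without changing the law of $\hat x$. For Theorems 1 and 2, Assumption 1.C can therefore be weakened to $\|\xi\|_M^2\to\Gamma$ in probability.

Define
$$G(\tau)=\tau^{-2}\Big(\Gamma+\sum_{i\in S}\min\{|x_i^0|,\tau\}^2\Big).$$
Then (3) gives $\alpha_C=2G(\lambda)$, which equals $2(d+\Gamma/\lambda^2)$ when all $|x_i^0|>\lambda$. In the four settings of Table 1 of Okajima et al., this formula gives $6$, $10$, $44/9$ and $80/9$, matching their Monte Carlo values. In their notation it reads $\alpha_C=2\bar s_\lambda/\lambda^2$. Their Claim 3 prints $\bar s_\lambda/(2\lambda^2)$, but their table and Claim 5 use the former constant.

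Now let $\alpha<\alpha_C$, and put $\tau=(1+b/\theta)\lambda$. Then $R=(\lambda/\tau)W$ and $h(R)=(2\rho\,\mathbb ER^2)^{1/2}$, and (5) yields $\theta=\alpha\lambda/2$ together with
$$G(\tau)=\frac\alpha2,\qquad x^*=\mathrm{soft}_\tau(x_S^0),\qquad b=\frac{\alpha(\tau-\lambda)}2,\qquad \kappa=1-\frac\lambda\tau. \tag{7}$$
The function $G$ is strictly decreasing wherever it is below its supremum, and $\alpha/2<G(\lambda)$. Hence $\tau$ is unique.

Thus, below the threshold, the limit of $\hat x_S$ does not depend on $\lambda$, and lowering $\lambda$ only adds false positives. The ratio $\tau/\lambda$ plays the role of $1+\chi$ in the replica equations. If $\Gamma=0$ and $\min_{i\in S}|x_i^0|>\lambda$, the transition is discontinuous: $\kappa\to1-\lambda/\min_{i\in S}|x_i^0|>0$ as $\alpha\uparrow2d$.

### 3.2 Non-Gaussian matrices

For Rademacher and uniform entries, $\psi(t)<t^2/2$ for all $t\ne0$. By (3), $\alpha_C$ is then strictly below its Gaussian value. For example, take Rademacher entries, $d=3$, zero noise and all $|x_i^0|>\lambda$. Then
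$$1/\alpha_C=\max_{t>0}\{t-\tfrac14\log\cosh3t-\tfrac34\log\cosh t\},$$
so $\alpha_C\approx5.1$ instead of $6$.

The threshold can also be arbitrarily large. Let $X=\pm p^{-1/2}$ with probability $p/2$ each, and $X=0$ otherwise. If $\Gamma>0$, then $\mathbb E\psi(tR^0)\ge\mathbb E\psi(t\Xi)\to\infty$ as $p\to0$, for every $t>0$. Concavity in (3) then gives $\alpha_C\to\infty$.

## 4 Proofs

Let $\omega_\mu=(\xi_\mu,A_{\mu1},\dots,A_{\mu d})$. For a function $U$ of $\omega$, write $[U]=(U(\omega_\mu))_{\mu\le M}$. The empirical law of the $\omega_\mu$ converges weakly in probability to the law of $\omega$, by Chebyshev's inequality conditionally on $\xi$. Its second moment converges too. Empirical averages of continuous functions with at most quadratic growth therefore converge in probability. We call this fact the LLN.

Let $P$ be the law of a column, and put $H(v)=\max_{j>d}|\langle a_j,v\rangle|$. If $v$ is independent of $A_{S^c}$ and $t>0$, Chernoff's bound gives
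$$\Pr[H(v)\ge\ell\mid v]\le2N\exp\Big(-Mt\ell+\sum_\mu\psi(tv_\mu)\Big). \tag{8}$$

Let $P_t$ be the law with density $e^{tx-\psi(t)}$ relative to that of $X$. It has mean $\psi'(t)$ and variance $\psi''(t)>0$. By the Cauchy–Schwarz inequality,
$$P_t(E)\le e^{Lt^2}\Pr[X\in E]^{1/2}. \tag{9}$$
Hence $P_t$ is uniformly sub-Gaussian for bounded $t$, and its $k$-th absolute moment is at most $C_k(1+|t|^k)$ for all $t$.

Finally, for all $x\in\mathbb R^N$ and $v\in\mathbb R^M$, expanding the square gives
$$F(x)=\langle y,v\rangle-\tfrac12\|v\|_M^2+\tfrac12\|y-Ax-v\|_M^2+\sum_j\big(\lambda|x_j|-x_j\langle a_j,v\rangle\big). \tag{10}$$

We need three auxiliary lemmas. Lemmas 1 and 3 are proved in the Supplementary Materials.

**Lemma 1.** *Let Assumption 1 hold.*

*(a) For large $N$, $\max_j\|a_j\|_M\le C$ with probability at least $1-e^{-M}$.*

*(b) If $U$ is a Lipschitz function of $\omega$, then $H([U])\le h(U)+o_P(1)$.*

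*(c) If $Z\in\mathcal K$ is a Lipschitz function of $\omega$, then the $\|\cdot\|_M$-distance from $[Z]$ to $\operatorname{conv}\{a_j:j>d\}$ is $o_P(1)$.*

**Lemma 2** (Tibshirani and Taylor, 2012, Section 3). *For any fixed design $D$, the Lasso residual is the Euclidean projection of the response onto $\{v:\|D^{\mathsf T}v\|_\infty\le M\lambda\}$. For Lebesgue-almost every response, the active columns of all solutions span the same subspace, and the derivative of the fit is the orthogonal projection onto that subspace.*

**Lemma 3.** *Let $\zeta_1,\zeta_2,\dots$ be i.i.d. with finite mean and bounded density $f$. For every $\gamma>0$ there is a probability density $g_1$ with Lipschitz logarithm such that $\prod_{\mu\le M}f(\zeta_\mu)/g_1(\zeta_\mu)\le e^{\gamma M}$ w.p.a.1.*

### 4.1 Proof of Theorem 1(a)

Fix a minimizer of (4), and put
$$Z=V/b=(W-\eta(W))/b,\qquad w=[W]=y-A_Sx^*,\qquad r=\eta(w),\qquad z=[Z].$$
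Then $w=r+bz$, and both $R$ and $Z$ are Lipschitz functions of $\omega$.

**The residual.** Let $\tilde x_S=x^*$, and let $\tilde x_{S^c}$ be $b$ times the convex weights supplied by Lemma 1(c). Then $\|y-A\tilde x-r\|_M=o_P(1)$, so
$$F(\hat x)\le F(\tilde x)=\mathcal F^*+o_P(1).$$
In particular, $\|\hat x\|_1\le C$ w.p.a.1.

By (5), the LLN and Lemma 1(b),
$$\max_{j\le N}|\langle a_j,r\rangle|\le\lambda+o_P(1),\qquad \langle y,r\rangle-\tfrac12\|r\|_M^2\to\mathbb E[YR]-\tfrac12\mathbb ER^2=\mathcal F^*.$$
Apply (10) with $x=\hat x$ and $v=r$. The negative terms in the sum have total size $o_P(1)$. Writing $s_j=\operatorname{sgn}\hat x_j$, we conclude that, in probability,
$$F(\hat x)\to\mathcal F^*,\qquad \|\hat r-r\|_M\to0,\qquad \sum_j|\hat x_j|\,\big|\lambda-\langle s_ja_j,r\rangle\big|\to0. \tag{11}$$
Assumption 2 has not been used so far.

**The coefficients.** Put $\hat b=\|\hat x_{S^c}\|_1$. Choose a countable family of Lipschitz functions $U$ that is dense in $L^2(\omega)$. Each of them satisfies
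$$\langle y-A_S\hat x_S-\hat r,[U]\rangle=\langle A_{S^c}\hat x_{S^c},[U]\rangle\le\hat b\,H([U]).$$
Every subsequence has a further subsequence along which (11), and the LLN and Lemma 1(b) for this family, hold almost surely. Let $(x',b')$ be a limit point of the bounded sequence $(\hat x_S,\hat b)$ along it, and set $V'=Y-x'\cdot\mathbf X-R$.

Passing to the limit gives $\mathbb E[V'U]\le b'h(U)$ on the dense family. The function $h$ is continuous and is the support function of $\mathcal K$ (Supplementary Section A), so $V'\in b'\mathcal K$. Moreover, $\mathcal F(x',b',V')=\lim F(\hat x)=\mathcal F^*$. Uniqueness in Proposition 1 gives $(x',b')=(x^*,b)$, which proves convergence in probability.

The statement on selection follows from $\hat x_S\to x^*$, from $\langle a_i,\hat r\rangle\to\mathbb EX_iR$, and from the KKT conditions. ∎

### 4.2 Proof of Theorem 1(b)

Condition on $(\omega_\mu)_\mu$, and let $Q=\bigotimes_\mu P_{r_\mu/\theta}$. Its mean is $\psi'(r/\theta)=z$. Since $q_R(\theta)=\lambda$, the LLN gives
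$$M^{-1}\sum_\mu\psi(r_\mu/\theta)\to\lambda/\theta-\rho.$$
The formula for $dP/dQ$ then shows that, for each fixed $\delta>0$, w.p.a.1,
$$N\,P(E)\le e^{2M\delta/\theta}Q(E)\quad\text{for all events }E\subseteq\{a:\langle a,r\rangle\ge\lambda-\delta\}. \tag{12}$$
Call a vector $a$ *tight* if $\langle a,r\rangle\ge\lambda-\delta$.

Choose $K$ so that $J=\{\mu:|r_\mu|\le K\}$ has at least $M/2$ elements w.p.a.1. Let $e(a)$ be the vector $a-z$ with its coordinates outside $J$ set to zero. Under $Q$, its coordinates in $J$ are independent, centered and uniformly sub-Gaussian, with variances bounded below. By Bernstein's inequality there is $c_0>0$ such that, for every $\epsilon>0$,
$$Q\big[\|e(a)\|_M^2<c_0\big]+Q^{\otimes2}\big[|\langle e(a),e(a')\rangle|>\epsilon\big]\le3e^{-c_\epsilon M}$$
for some $c_\epsilon>0$.

Take $\delta<\theta c_\epsilon/4$, and apply (12) with a union bound over columns, pairs of columns and signs. W.p.a.1, every tight $\pm a_j$ with $j>d$ has $\|e(\pm a_j)\|_M^2\ge c_0$. Also, for any two tight signed columns with different indices, the corresponding vectors $e$ have inner product at most $\epsilon$ in absolute value.

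By part (a),
$$\sum_{j>d}|\hat x_j|(s_ja_j-z)=y-A_S\hat x_S-\hat r-\hat bz$$
has $\|\cdot\|_M$-norm $o_P(1)$. By (11), the indices for which $s_ja_j$ is not tight carry $\ell_1$ mass $o_P(1)$, and Lemma 1(a) allows us to discard them. Restricting the remaining sum to $J$ and expanding its squared norm gives
$$c_0\|\hat x_{S^c}\|^2\le\epsilon\,\hat b^2+o_P(1).$$
Since $\epsilon$ is arbitrary, the claim follows. ∎

### 4.3 Proof of Theorem 1(c)

By Lemma 2, the model size is a derivative of the fit, and part (a) says nothing directly about derivatives. The next lemma shows that, at typical responses, the value of the residual nevertheless determines the model size.

Fix a design $D$ with $M$ rows and a shift $y_0\in\mathbb R^M$. For the response $y_0+v$, let $\Pi(v)$ be the Lasso residual and $k(v)$ the smallest support size of a solution. Let $\mathrm{emp}(v)$ be the empirical law of the coordinates of $v$, and define
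$$\mathcal E=\big\{v:\ \mathcal W_2(\mathrm{emp}(v),W)\le\delta,\ \ \|\Pi(v)-\eta(v)\|_M\le\delta,\ \ |k(v)/M-\kappa|>\epsilon\big\}.$$

**Lemma 4.** *For all $\epsilon,\ell>0$ there is $\delta>0$, independent of $M$, $D$ and $y_0$, with the following property. Every probability density $g$ on $\mathbb R^M$ with $|\log g(v)-\log g(v')|\le\ell\|v-v'\|_1$ for all $v,v'$ satisfies*
$$\int_{\mathcal E}g\le2e^{-\epsilon^2M}.$$

*Proof.* Split $\mathcal E$ into $\mathcal E_+$ and $\mathcal E_-$ according to the sign of $k(v)/M-\kappa$. To treat $\mathcal E_\pm$, put $\sigma=\pm4\epsilon$ and
$$T(v)=\Pi(v)+e^\sigma(v-\Pi(v)),\qquad T_*(v)=\eta(v)+e^\sigma(v-\eta(v)).$$

Moving a point along its normal ray does not change its projection onto a convex set. Up to translations, $T$ is such a dilation, and it is inverted by the dilation with parameter $-\sigma$. Thus $T$ is a bi-Lipschitz bijection of $\mathbb R^M$. By Lemma 2, its Jacobian determinant is $e^{\sigma k(v)}$ almost everywhere.

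The map $T_*$ is also a bi-Lipschitz bijection. It acts coordinatewise with derivative $1-p+pe^\sigma$, where $p=1-\eta'\in[0,1]$.

Let $\Psi=T_*^{-1}\circ T$. On $\mathcal E$ we have
$$\|\Psi(v)-v\|_M\le e^{|\sigma|}\|T(v)-T_*(v)\|_M\le C_\epsilon\delta.$$
Hence $\mathrm{emp}(\Psi(v))$ is within $(1+C_\epsilon)\delta$ of the law of $W$. The bounded function $p$ is almost surely continuous at $W$. Indeed, it is continuous everywhere if $\theta>0$, while if $\theta=0$ it has two jumps and $W$ has a density by Assumption 2.B. For small $\delta$ it follows that
$$\Big|M^{-1}\sum_\mu p(\Psi(v)_\mu)-\kappa\Big|\le\epsilon/8\quad\text{on }\mathcal E.$$

Hoeffding's lemma states that $\log(1-p+pe^\sigma)\le p\sigma+\sigma^2/8$. Therefore, almost everywhere on $\mathcal E_\pm$,
$$\log\det\nabla\Psi(v)\ge\sigma\Big(k(v)-\sum_\mu p(\Psi(v)_\mu)\Big)-\frac{M\sigma^2}8\ge\frac32\epsilon^2M.$$
If $\delta$ is small, we also have $g(\Psi(v))\ge e^{-\ell C_\epsilon\delta M}g(v)\ge e^{-\epsilon^2M/2}g(v)$ on $\mathcal E$. The change of variables formula now gives
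$$1=\int g(\Psi(v))\det\nabla\Psi(v)\,dv\ge e^{\epsilon^2M}\int_{\mathcal E_\pm}g .\qquad∎$$

**Proof under Assumption 2.B.** Fix $\epsilon>0$. Apply Lemma 3 to the noise with $\gamma=\epsilon^2/4$. Condition on $A$, and use Lemma 4 with $D=A$, $y_0=A_Sx^*$, and $g$ the translate of $g_1^{\otimes M}$ by $A_S(x_S^0-x^*)$. This gives
$$\Pr[w\in\mathcal E]\le o(1)+2e^{-3\epsilon^2M/4}.$$
By the LLN and (11), $w$ satisfies the first two conditions defining $\mathcal E$ w.p.a.1. Hence $|k(w)/M-\kappa|\le\epsilon$ w.p.a.1. By Lemma 2, $k(w)=\|\hat x\|_0$ almost surely, and this differs from FP by at most $d$.

**Proof under Assumption 2.A.** Here $\theta>0$, and the continuous randomness will come from the column $a_1$. Since $a_1$ is also part of the design, we first freeze the active coefficients. The vector $\hat x_{S^c}$ solves the Lasso problem with design $A_{S^c}$ and response $\hat w=y-A_S\hat x_S$. The following lemma allows us to round this response.

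**Lemma 5.** *Under Assumption 2.A, for every $\gamma>0$ the following holds w.p.a.1. Whenever $\|v-\hat w\|_M\le e^{-3\gamma M}$, every Lasso solution with design $A_{S^c}$ and response $v$ has the same support as $\hat x_{S^c}$.*

*Proof.* For $j>d$, let $\hat r^{(j)}$ be the residual of (2) after deleting column $j$. Let $\Delta_j\ge0$ be the resulting increase of the minimum, and define the margin $m_j=|\langle a_j,\hat r^{(j)}\rangle|-\lambda$. Then
$$(m_j)_+^2\le2\|a_j\|_M^2\Delta_j,\qquad \Delta_j+\tfrac12\|\hat r-\hat r^{(j)}\|_M^2\le|\hat x_j|\,m_j. \tag{13}$$
The first inequality follows by optimizing coordinate $j$ alone, starting from the solution without column $j$. The second is (10) with $x=\hat x$ and $v=\hat r^{(j)}$, because $\langle y,v\rangle-\frac12\|v\|_M^2$ is then the minimum without column $j$.

These inequalities hold for any Lasso problem. In particular, a column with positive margin is active in every solution, and a column with negative margin is active in none.

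*Step 1: no margin is very small.* Let $\iota=e^{-\gamma M}$ and fix a small $\delta>0$. W.p.a.1 we have $\max_j\|a_j\|_M\le C$, $\|\hat x\|_1\le C$ and $\|\hat r-r\|_M\le\delta/2$. On this event and for large $M$, (13) shows that $|m_j|\le\iota$ implies $\|\hat r^{(j)}-r\|_M\le\delta$. It then also implies that one of $a=\pm a_j$ satisfies
$$|\langle a,\hat r^{(j)}\rangle-\lambda|\le\iota,\qquad \langle a,r\rangle\ge\lambda-2C\delta. \tag{14}$$

Condition on everything except $a_j$. This fixes $r$ and $\hat r^{(j)}$, and we may suppose that $\|\hat r^{(j)}-r\|_M\le\delta$. Since $R$ is not almost surely zero, there is $K$ such that, w.p.a.1, a fixed positive fraction of the coordinates satisfy $1/K\le|r_\mu|\le K$. If $\delta$ is small, one of them also satisfies $|\hat r^{(j)}_\mu|\ge1/(2K)$.

Given the other coordinates of $a$, the first condition in (14) confines $a_\mu$ to an interval of length at most $4KM\iota$. By (9) and the boundedness of the density, (14) has $Q$-probability at most $C'\sqrt{M\iota}$. Applying (12) and summing over $j$ and the two signs gives
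$$\Pr\big[\min_{j>d}|m_j|\le\iota\big]\le o(1)+2C'\sqrt M\,e^{4CM\delta/\theta-\gamma M/2}.$$
This tends to zero for small $\delta$.

*Step 2: freezing the active coefficients.* Let $m'_j(v)$ be the margin for design $A_{S^c}$ and response $v$.

If $m_j<-\iota$, then $\hat x_j=0$. Deleting column $j$ changes neither the full residual nor the frozen one, so $m_j'(\hat w)=m_j$.

Suppose that $m_j>\iota$. Freezing $x_S=\hat x_S$ preserves the minimum of $F$ and cannot decrease the minimum without column $j$. The cost of deleting $j$ in the frozen problem is therefore at least $\Delta_j\ge\iota^2/(2C^2)$. Applying (13) to that problem gives $m'_j(\hat w)\ge\iota^2/(2C^3)$.

Projections are 1-Lipschitz, so each $m'_j$ is $C$-Lipschitz. A perturbation of size $e^{-3\gamma M}=o(\iota^2)$ therefore changes the sign of no margin. ∎

We now complete the proof. Put $u=x_S^0-x^*$. We claim that $u_1\ne0$. Otherwise $R=\eta(\Xi+u\cdot\mathbf X)$ would be independent of $X_1$, whereas $x_1^*=x_1^0\ne0$ and (5) require $|\mathbb EX_1R|=\lambda$.

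Fix $\epsilon>0$ and let $\gamma=\epsilon^2/(8d)$. Let $\mathcal U$ be a deterministic grid of mesh $e^{-4\gamma M}$ in the cube $\|u'-u\|_\infty\le|u_1|/2$. It has at most $Ce^{\epsilon^2M/2}$ points. For $u'\in\mathcal U$, put $w(u')=\xi+A_Su'$.

Conditionally on everything except $a_1$, each $w(u')$ is a translate of $u_1'a_1$, with $|u_1'|\ge|u_1|/2$. Apply Lemma 3 to the entries of $a_1$ with exponent $\epsilon^2/4$. If $a_1$ had density $g_1^{\otimes M}$, the densities of all the $w(u')$ would satisfy the hypothesis of Lemma 4 with a common $\ell$. Take $D=A_{S^c}$ and $y_0=0$, so that $\mathcal E$ does not depend on $a_1$. The exceptional event in Lemma 3 is the same for every $u'$, and hence
$$\Pr[\exists u'\in\mathcal U:\ w(u')\in\mathcal E]\le o(1)+2|\mathcal U|e^{-3\epsilon^2M/4}\to0.$$

Let $u'$ be a grid point nearest to $x_S^0-\hat x_S$. By part (a), $\|w(u')-\hat w\|_M\le e^{-3\gamma M}$ w.p.a.1, so Lemma 5 gives $k(w(u'))=\mathrm{FP}$. Moreover, $\Pi(\hat w)=\hat r$, the maps $\Pi$ and $\eta$ are 1-Lipschitz, and $\|\hat w-w\|_M\to0$. By (11), $w(u')$ therefore satisfies the first two conditions defining $\mathcal E$ w.p.a.1. It follows that $|\mathrm{FP}/M-\kappa|\le\epsilon$ w.p.a.1.

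The two expressions in (6) follow by differentiating $\eta$. They lie in $(0,1)$ because $\psi''>0$ and, when $\theta=0$, because $W$ has a positive density. ∎

### 4.4 Proof of Theorem 2 and Corollary 1

The oracle estimator depends on the data only through $(A_S^{\mathsf T}A_S/M,\ A_S^{\mathsf T}\xi/M)$. This pair converges to $(I,0)$, and the dependence is continuous there by strong convexity. Hence the oracle estimator converges to $\mathrm{soft}_\lambda(x_S^0)$, and $\|r^{\rm or}-[R^0]\|_M\to0$. The KKT conditions give
$$H(r^{\rm or})<\lambda\ \Longrightarrow\ \mathrm{FP}=0\ \Longrightarrow\ \hat r=r^{\rm or}\ \text{ and }\ H(r^{\rm or})\le\lambda. \tag{15}$$

(a) If $\alpha>\alpha_C$, there are $t,\epsilon>0$ with $\rho+\mathbb E\psi(tR^0)<t(\lambda-2\epsilon)$. By (8) and the LLN, $H([R^0])\le\lambda-\epsilon$ w.p.a.1. Lemma 1(a) then gives $H(r^{\rm or})<\lambda$ w.p.a.1.

For i.i.d. sub-Gaussian noise, all empirical averages used here have i.i.d. sub-exponential terms, and only a fixed accuracy is required of them. Each exceptional event thus has probability $O(e^{-cM})$. Since $\mathrm{FP}\le M$, the bound on $\mathbb E\,\mathrm{FP}$ follows.

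(b) On the event $\mathrm{FP}=0$, $F(\hat x)$ equals the oracle minimum, which converges to $\mathcal F(\mathrm{soft}_\lambda(x_S^0),0,0)$. This value strictly exceeds $\mathcal F^*$, because no minimizer of (4) has $b=0$. By (11), the event has vanishing probability.

For the corollary, note that $\hat x$ is the oracle estimator whenever $\mathrm{FP}=0$. W.p.a.1 the oracle selects $i$ if $|x_i^0|>\lambda$. It omits $i$ if $|x_i^0|<\lambda$, since then $|\langle a_i,r^{\rm or}\rangle|\to|x_i^0|<\lambda$. ∎

### 4.5 Proof of Theorem 3

Write $r^0=[R^0]$. W.p.a.1 the oracle has support $S_+$ and the signs of $x^0$ there. Its KKT conditions give $r^{\rm or}=r^0-\sum_{i\in S_+}\beta_ia_i$, where
$$\beta_i=\langle a_i,r^0\rangle-\mathbb E[X_iR^0]+o_P(M^{-1/2})=O_P(M^{-1/2}).$$
Define
$$\Sigma=\log N-Mt_0\lambda+\sum_\mu\psi(t_0r^{\rm or}_\mu).$$
By (9), $|\psi'(t)|\le C(1+|t|)$ and $\psi''(t)\le C(1+t^2)$. A Taylor expansion in $\beta$ therefore yields
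$$\Sigma=\log N-\frac M{\alpha_C}+\sum_\mu\big(\Upsilon(\omega_\mu)-\mathbb E\Upsilon\big)+o_P(\sqrt M).$$
Hence $\Sigma/\sqrt M$ converges in law to $\mathcal N(-\nu,\varsigma^2)$. By (8) and (15),
$$\Pr[\mathrm{FP}>0\mid(\omega_\mu)_\mu]\le2e^{\Sigma}. \tag{16}$$

For the reverse direction, let $Q_0=\bigotimes_\mu P_{t_0r^{\rm or}_\mu}$. Under $Q_0$, $a^{\mathsf T}r^{\rm or}$ is a sum of independent terms with the following properties.

- Its mean is $\sum_\mu r^{\rm or}_\mu\psi'(t_0r^{\rm or}_\mu)=M\lambda+O_P(\sqrt M)$, by the choice of $t_0$ and the bound on $\beta$.
- Its variance lies in $[cM,CM]$ w.p.a.1.
- The third absolute moments of its terms sum to at most $C\sum_\mu(1+|r^{\rm or}_\mu|^6)$. This is $o_P(M^{3/2})$ because $\mathbb E\Xi^4<\infty$.

Fix $\epsilon>0$, and let $E=\{a:0<a^{\mathsf T}r^{\rm or}-M\lambda<\epsilon\sqrt M\}$. The Berry–Esseen theorem shows that $Q_0(E)$ is bounded away from zero in probability. Changing measure gives
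$$N\,P(E)\ge e^{\Sigma-t_0\epsilon\sqrt M}\,Q_0(E).$$
On the event $\Sigma>2t_0\epsilon\sqrt M$, some inactive column therefore belongs to $E$, except with vanishing probability. By (15), this forces $\mathrm{FP}>0$.

Combining this with (16) and letting $\epsilon\downarrow0$ gives $\lim\Pr[\mathrm{FP}=0]=\lim\Pr[\Sigma<0]=\Phi(\nu/\varsigma)$. ∎

## 5 Conclusion

With fixed sparsity and logarithmically many samples, Lasso is governed by the Cramér transform of the matrix entries. This gives the sharp recovery threshold, its critical window, and the exact proportion of false positives below it. The Gaussian conditions predicted by the replica method are a special case, and they do not carry over to other ensembles.

Our results are asymptotic and do not assert that the replica formulas are exact at finite $M$. Counting false positives when both the matrix and the noise are discrete remains open, as does the extension to growing $d$.

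# Supplementary Materials

## A Proof of Proposition 1

**Existence and optimality conditions.** The function $q_U(\theta)$ is jointly convex and positively homogeneous in $(U,\theta)$. Hence $h$ is sublinear. It is also continuous, since $0\le h(U)\le(2L\rho\,\mathbb EU^2)^{1/2}$.

The condition $\mathbb E[ZU]\le h(U)$ for all $U$ is equivalent to $\sup_U\mathbb E[ZU-\psi(U)]\le\rho$. This supremum equals $\mathbb E\psi^*(Z)$, as one sees by maximizing pointwise over $|U|\le n$ and letting $n\to\infty$. By the Hahn–Banach theorem, $h$ is therefore the support function of the bounded closed convex set $\mathcal K$.

It follows that $\{(b,V):b\ge0,\ V\in b\mathcal K\}$ is a closed convex cone. The objective in (4) is convex and continuous, with bounded sublevel sets on the feasible region, so a minimizer exists. By strict convexity of the square, all minimizers have the same residual $R$. The first-order conditions are
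$$\mathbb E[X_iR]\in\lambda\,\partial|x_i^*|,\qquad h(R)\le\lambda,\qquad \mathbb E[VR]=\lambda b.$$

**The minimizer of $q_U$.** For $U\ne0$, the function $q_U$ is strictly convex on $(0,\infty)$ and tends to infinity with $\theta$. It thus has a unique minimizer in $[0,\infty)$.

This minimizer is positive if $X$ has no atom at $B$. For $B=\infty$ this is clear. For $B<\infty$, we have $\psi(t)-B|t|\downarrow\log\Pr[X=B]=-\infty$ as $|t|\to\infty$. Monotone convergence then gives $(q_U(\theta)-q_U(0))/\theta\to-\infty$ as $\theta\downarrow0$.

**Positivity of $b$.** Note that $R^0\ne0$, since $\mathbb E[X_1R^0]\neq0$. By (3), for every $\theta>0$,
$$q_{R^0}(\theta)\ge\lambda+\theta(\rho-1/\alpha_C)>\lambda.$$
If the minimum of $q_{R^0}$ is attained at $0$, then $X$ has an atom at $B$, and Assumption 1.D excludes the value $\lambda$. In all cases, $h(R^0)>\lambda$.

A minimizer with $b=0$ would have $x^*=\mathrm{soft}_\lambda(x_S^0)$ and $R=R^0$, contradicting $h(R)\le\lambda$. Thus $b>0$. With $Z=V/b\in\mathcal K$ we obtain $\lambda=\mathbb E[ZR]\le h(R)\le\lambda$. This proves (5) and shows that $R\ne0$.

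**The form of $R$.** If $\theta>0$, Fenchel's inequality gives
$$\lambda=\mathbb E[ZR]\le\theta\,\mathbb E[\psi^*(Z)+\psi(R/\theta)]\le q_R(\theta)=\lambda.$$
Equality forces $Z=\psi'(R/\theta)$ and $\mathbb E\psi^*(Z)=\rho$.

If $\theta=0$, then $\mathbb E[ZR]=B\,\mathbb E|R|$. Also $|Z|\le B$, because $\psi^*$ is infinite outside $[-B,B]$. Hence $Z=B\operatorname{sgn}R$ on $\{R\ne0\}$.

In both cases, $W=R+bZ$ implies $R=\eta_{b,\theta}(W)$.

**Uniqueness.** Let $(x',b',b'Z')$ be another minimizer. It has the same $R$ and $\theta$. Thus $Z'=Z$ on $\{R\neq0\}$, and almost everywhere if $\theta>0$. On that set,
$$(b-b')Z=(x'-x^*)\cdot\mathbf X. \tag{17}$$

Under Assumption 2.B, $R=\eta(W)$ takes both signs with positive conditional probability given $\mathbf X$. Since $Z$ has the sign of $R$, (17) forces $b=b'$, and then $x'=x^*$.

Under Assumption 2.A, we have $\theta>0$, and (17) holds almost surely. If $b=b'$, then again $x'=x^*$. Otherwise $Z=c\cdot\mathbf X$ for some nonzero $c\in\mathbb R^d$. Then $R=\Xi+c'\cdot\mathbf X$ for some $c'$, and
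$$\psi'\big((\Xi+c'\cdot\mathbf X)/\theta\big)=c\cdot\mathbf X\quad\text{almost surely.}$$
For some fixed value of $\Xi$, this identity holds on a subset of $\mathbb R^d$ of positive Lebesgue measure, and hence everywhere by analyticity. So $\psi'$ is affine and $X$ is Gaussian. In that case (7), whose derivation did not use uniqueness, determines $(x^*,b)$. This contradicts $b\ne b'$.

Finally, $V=Y-x^*\cdot\mathbf X-R$ is determined by $x^*$ and $R$. ∎

## B Proof of auxiliary lemmas

### B.1 Proof of Lemma 1

Part (a) follows from $\mathbb Ee^{cX^2}<\infty$, Chernoff's bound and a union bound over $N=e^{O(M)}$ columns. For part (b), (8) with $t=1/\theta$ and the LLN give $H([U])\le q_U(\theta)+o_P(1)$ for each $\theta>0$.

For part (c), fix $\gamma\in(0,1)$. Truncate $Z$ at $\pm\min\{B,1/\gamma\}$ and multiply by $1-\gamma$, obtaining $Z_\gamma$. Since $|Z|\le B$ almost surely, $Z_\gamma\to Z$ in $L^2$ as $\gamma\to0$. By the LLN, it suffices to approximate $z=[Z_\gamma]$.

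The values of $Z_\gamma$ lie in a compact subset of $(-B,B)=\psi'(\mathbb R)$, so $z_\mu=\psi'(t_\mu)$ with uniformly bounded $t_\mu$. Convexity gives $\mathbb E\psi^*(Z_\gamma)\le(1-\gamma)\rho$. Hence, w.p.a.1,
$$\sum_\mu\psi^*(z_\mu)\le(1-\gamma/2)\rho M.$$
Condition on rows $(\omega_\mu)$ for which this holds, and let $Q=\bigotimes_\mu P_{t_\mu}$.

Under $Q$, the vector $a$ has mean $z$ and independent coordinates with bounded fourth moments. The variable $\log(dQ/dP)$ has mean $\sum_\mu\psi^*(z_\mu)$ and variance $O(M)$. By Chebyshev's inequality, there is $C_0=C_0(\gamma)$ such that
$$\|a-z\|_M^2\le C_0,\qquad \langle a-z,e\rangle\le1,\qquad \log\frac{dQ}{dP}(a)\le(1-\gamma/4)\rho M$$
hold together with $Q$-probability $1-O(1/M)$, uniformly over vectors $e$ with bounded $\|e\|_M$. The first two conditions therefore have $P$-probability at least $\frac12e^{-(1-\gamma/4)\rho M}$.

Fix an integer $n$, and divide the inactive columns into $n$ blocks, each of size $e^{\rho M+o(M)}$. Set $e_0=0$. Given $e_{l-1}$, the $l$-th block contains w.p.a.1 a column $a_{j_l}$ satisfying the first two conditions with $e=e_{l-1}$. Put $e_l=e_{l-1}+a_{j_l}-z$. Induction gives $\|e_l\|_M^2\le l(C_0+2)$, and so
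$$\Big\|\frac1n\sum_{l=1}^na_{j_l}-z\Big\|_M^2\le\frac{C_0+2}n.$$
Since $n$ is arbitrary, part (c) follows. ∎

### B.2 Proof of Lemma 3

Let $\varphi_s(x)=e^{-|x|/s}/(2s)$. For $\delta\in(0,1)$, set
$$g_1=(1-\delta)\,f*\varphi_s+\delta\varphi_1 .$$
Its logarithm is $\max\{1,1/s\}$-Lipschitz.

As $s\downarrow0$, $f*\varphi_s\to f$ almost everywhere. Moreover, $\log_+(f/g_1)\le\log_+(2\|f\|_\infty/\delta)+|x|$, which is integrable against $f$. Dominated convergence gives
$$\limsup_{s\downarrow0}\int f\log_+(f/g_1)\le-\log(1-\delta).$$
Choose $\delta$ and then $s$ so that the integral is smaller than $\gamma$. The claim now follows from the law of large numbers. ∎
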